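\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\col}[1]{\mathrm{col}\{#1\}}
\newcommand{\w}{\bm{w}}
\newcommand{\we}{\widetilde{\bm{w}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{{\sf T}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\nm}[1]{\Vert #1\Vert_{\star}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Bounding the Error of Privatized Distributed Learning with a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the mean-square-error guarantees of Rizk, Vlaski and Sayed for privatized consensus and diffusion. These guarantees say that, at step-size $\mu$, privacy noise of variance $\sigma_g^2$ costs $O(\mu^{-1})\sigma_g^2$ in general and $O(1)\sigma_g^2$ when it is graph-homomorphic. We obtain both from one finite-time bound that holds at every agent. The proof subtracts the same linear function from every gradient, unrolls the error recursion once, and sums geometric series. It needs no Jordan decomposition, no Lyapunov function, no fixed point, and no separate analysis of the network disagreement. The combination matrices need not be symmetric, and the gradients need not be bounded.
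\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that learn over a graph by consensus or diffusion \cite{Nedic09,Sayed14} send their current models to their neighbours, and these messages can reveal the data behind them. Differential privacy hides the messages under random noise \cite{Dwork14}, which then propagates through the network and lowers the accuracy of the learned model. The loss can be reduced by correlating the noise so that it cancels over the graph \cite{Vlaski21,Allouah24}.

Rizk, Vlaski and Sayed \cite{Rizk23} quantified this effect for a general recursion with three left-stochastic combination matrices, strongly convex risks and unbounded gradients. Their main performance result has two parts. Unstructured noise adds $O(\mu^{-1})\sigma_g^2$ to the mean-square error (MSE) \cite[Theorem 1]{Rizk23}, whereas graph-homomorphic noise adds $O(1)\sigma_g^2$ to the MSE of the network centroid \cite[Theorem 2]{Rizk23}.

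Bounds of this kind are usually proved in one of two ways. The first splits the error into a centroid and a disagreement and solves coupled inequalities for the two \cite{Sayed14,Koloskova20,Michelusi26}. In \cite{Rizk23}, Theorem 1 rests on a Jordan decomposition and on block estimates imported from \cite{Sayed14}. It is then fed into a second recursion for the disagreement, which is fed into a third for the centroid.

The second way shows that the noiseless update is a contraction, bounds the fluctuations around its fixed point, and then bounds the distance from that point to the minimizer. Chen and Sayed did this for diffusion \cite{Chen13}. The simplest treatment we know is that of Larsson and Michelusi \cite{Larsson25}, which includes consensus and noisy links. It requires symmetric weights. Moreover, its noisy contraction theorem measures zero-mean noise only by its variance, and so does not distinguish graph-homomorphic noise from unstructured noise.

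In this work, we split the inputs of the error recursion and leave the error whole. Once a common linear function is subtracted from the gradients, the error becomes the output of a \emph{deterministic} linear filter. The filter amplifies arbitrary inputs by $O(\mu^{-1})$, martingale differences by $O(\mu^{-1/2})$, and inputs with zero centroid by $O(1)$. Both theorems follow from these three gains. In particular, the third gain handles the bias and the graph-homomorphic noise in the same line.

The tools are classical. Moving a linear term out of a nonlinearity and closing the loop with a gain below one goes back to feedback theory \cite{Zames66}. Small-gain arguments have been used for gradient methods in \cite{Hu17} and for gradient tracking in \cite{Nedic17}. We measure errors agent by agent, as in \cite{Chen13}, and Lemma \ref{lem:pow} adapts the telescoping bound for perturbed Markov chains \cite{Mitrophanov05}. Our contribution is the decomposition \eqref{eq:rec} and the proof that results from it. We treat performance only, and do not revisit the privacy claims of \cite{Rizk23}.

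\section{Problem Setup}

There are $P$ agents, and agent $p$ has a risk $J_p:\mathbb{R}^M\to\mathbb{R}$. The agents communicate through three left-stochastic matrices $A_j=[a_{j,mp}]$, $j=0,1,2$, where $a_{j,mp}\geq 0$ weighs the message from $m$ to $p$. The product $A_1A_0A_2$ is primitive, and its Perron eigenvector $q$ is normalized by $\one^\tran q=1$. We write:
\begin{equation}
W_j\eqdef A_j^\tran,\qquad W\eqdef W_2W_0W_1,\qquad \Pi\eqdef\one q^\tran .
\end{equation}
Each of these matrices fixes $\one$ and has norm one in the maximum absolute row sum norm $\Vert\cdot\Vert_\infty$. Also, $\Pi^2=\Pi$. By the Perron--Frobenius theorem \cite[Ch.~8]{Horn13}, $W^k\to\Pi$ geometrically, so that:
\begin{equation}\label{eq:tau}
\tau\eqdef\sum_{k=0}^\infty\Vert W^k-\Pi\Vert_\infty<\infty .
\end{equation}

The optimal model is the minimizer $w^o$ of $\sum_p\pi_pJ_p$, where $\pi\eqdef A_2q$. Equivalently:
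\begin{equation}\label{eq:opt}
\sum_{p=1}^P\pi_p\nabla J_p(w^o)=0 .
\end{equation}
For doubly stochastic matrices, $\pi_p=1/P$. In \cite{Rizk23}, $w^o$ is introduced with the weights $1/P$, and \eqref{eq:opt} is then used without comment in Appendix B of that paper. Our definition agrees with theirs whenever that step is valid. We will see after Corollary \ref{cor:rand} that their bound can hold for no other point.

\subsection{Modeling Conditions}

We use the two assumptions of \cite{Rizk23}, keeping from the first only what it says about the risks.

\begin{assumption}[\textbf{Convexity and smoothness}]\label{ass:fct}
Each $J_p$ is twice differentiable, and $\nu I\leq\nabla^2J_p(w)\leq\delta I$ for all $w$, where $0<\nu\leq\delta$. \qed
\end{assumption}

\begin{assumption}[\textbf{Model drifts}]\label{ass:mod}
The minimizer $w_p^o$ of each $J_p$ satisfies $\Vert w^o-w_p^o\Vert\leq\xi$. \qed
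\end{assumption}

\subsection{Error Measure}

A $P\times P$ matrix $X$ acts on a block vector $\bm{y}=\col{\bm{y}_p}_{p=1}^P$ as $X\otimes I_M$, and we denote the result by $X\bm{y}$. For random block vectors we use the norm:
\begin{equation}
\nm{\bm{y}}\eqdef\max_p\big(\E\Vert\bm{y}_p\Vert^2\big)^{1/2}.
\end{equation}
If $X$ is deterministic, the triangle inequality gives:
\begin{equation}\label{eq:tri}
\nm{X\bm{y}}\leq\Vert X\Vert_\infty\nm{\bm{y}} .
\end{equation}
If $\bm{y}^{(1)},\bm{y}^{(2)},\ldots$ are martingale differences, orthogonality in each block gives:
\begin{equation}\label{eq:pyth}
\Big\Vert\sum_k\bm{y}^{(k)}\Big\Vert_\star^2\leq\sum_k\nm{\bm{y}^{(k)}}^2 .
\end{equation}

\section{Distributed Learning}

\subsection{Generalized Distributed Learning}

The privatized algorithm of \cite{Rizk23} starts from models $\w_{p,0}$ with finite second moments and iterates:
\begin{align}
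\bm{\phi}_{p,i-1}&=\sum_m a_{1,mp}(\w_{m,i-1}+\bm{g}_{1,mp,i}),\label{eq:alg1}\\
\bm{\psi}_{p,i}&=\sum_m a_{0,mp}(\bm{\phi}_{m,i-1}+\bm{g}_{0,mp,i})\notag\\
&\quad-\mu\big(\nabla J_p(\bm{\phi}_{p,i-1})+\bm{s}_{p,i}\big),\\
\w_{p,i}&=\sum_m a_{2,mp}(\bm{\psi}_{m,i}+\bm{g}_{2,mp,i}).\label{eq:alg3}
\end{align}
Here $\bm{s}_{p,i}$ is the gradient noise and $\bm{g}_{j,mp,i}$ is the privacy noise. Consensus, combine-then-adapt (CTA) diffusion and adapt-then-combine (ATC) diffusion are the cases in which only $A_0$, only $A_1$, or only $A_2$ differs from $I$, respectively.

As in \cite{Rizk23}, the noises at time $i$ have zero mean given the past, and:
\begin{align}
\E\Vert\bm{s}_{p,i}\Vert^2&\leq\beta_s^2\,\E\Vert w^o-\bm{\phi}_{p,i-1}\Vert^2+\sigma_s^2,\label{eq:s}\\
\E\Vert\bm{g}_{j,mp,i}\Vert^2&\leq\sigma_g^2.\label{eq:g}
\end{align}
Fixed factors that come from the dimension, or from the weights in a noise construction, are absorbed into $\sigma_g^2$. The noises need not be Laplacian, and those within one iteration may be dependent.

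We drop the index $p$ to denote stacked vectors, and write $\we_i\eqdef\col{w^o-\w_{p,i}}$ and $\widetilde{\bm{\phi}}_i\eqdef\col{w^o-\bm{\phi}_{p,i}}$. The privacy noise received in step $j$, and its total over one iteration, are:
\begin{align}
\bm{n}_{j,i}&\eqdef\mathrm{col}\Big\{\sum_m a_{j,mp}\,\bm{g}_{j,mp,i}\Big\}_{p=1}^P,\\
\bm{n}_i&\eqdef W_2W_0\bm{n}_{1,i}+W_2\bm{n}_{0,i}+\bm{n}_{2,i}.\label{eq:n}
\end{align}
Then $\nm{\bm{n}_{j,i}}\leq\sigma_g$ and $\nm{\bm{n}_i}\leq3\sigma_g$. The part of this noise that is added to the centroid has size:
\begin{equation}\label{eq:sc}
\sigma_c\eqdef\sup_i\nm{\Pi\bm{n}_i}\leq3\sigma_g .
\end{equation}
With $G(\bm{\phi})\eqdef\col{\nabla J_p(\bm{\phi}_p)}$, the algorithm reads:
\begin{align}
\widetilde{\bm{\phi}}_{i-1}&=W_1\we_{i-1}-\bm{n}_{1,i},\label{eq:phi}\\
\we_i&=W\we_{i-1}+\mu W_2\big(G(\bm{\phi}_{i-1})+\bm{s}_i\big)-\bm{n}_i.\label{eq:err}
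\end{align}

\subsection{Privacy Learning}

If every Hessian were equal to $\delta I$, the error would evolve with the constant matrix $W-\mu\delta W_2W_1$. We use this matrix for all risks, and write it as $\alpha B$, where:
\begin{equation}
\alpha\eqdef1-\mu\delta,\qquad B\eqdef\alpha^{-1}(W-\mu\delta W_2W_1).
\end{equation}
Let $b\eqdef\col{\nabla J_p(w^o)}$. Adding and subtracting terms in \eqref{eq:err} gives:
\begin{equation}\label{eq:rec}
\boxed{\;\we_i=\alpha B\,\we_{i-1}+\mu\bm{r}_i+\bm{z}_i+\bm{v}_i\;}
\end{equation}
with the three inputs:
\begin{align}
\bm{r}_i&\eqdef W_2\big(G(\bm{\phi}_{i-1})-b+\delta W_1\we_{i-1}\big),\label{eq:r}\\
\bm{z}_i&\eqdef\mu W_2b-(I-\Pi)\bm{n}_i,\\
\bm{v}_i&\eqdef\mu W_2\bm{s}_i-\Pi\bm{n}_i .
\end{align}
The remainder $\bm{r}_i$ holds the nonlinearity, whose Lipschitz constant is now $\delta-\nu$. The input $\bm{z}_i$ satisfies $\Pi\bm{z}_i=0$, by $q^\tran W_2=\pi^\tran$ and \eqref{eq:opt}. The inputs $\bm{v}_i$ are martingale differences.\footnote{Here the past consists of $\w_0$ and all earlier noises. It also suffices that the noises have zero mean given the earlier models alone. In that case, replace $\bm{r}_i,\bm{z}_i,\bm{v}_i$ by their conditional means given $\w_0,\ldots,\w_i$. This preserves \eqref{eq:rec} and $\Pi\bm{z}_i=0$, increases no norm, and makes the $\bm{v}_i$ martingale differences.}

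For diffusion, $W_0=I$ and hence $B=W$. In general $B$ may have negative entries, but its powers stay close to those of $W$.

\begin{lemma}[\textbf{Powers of the combination matrix}]\label{lem:pow}
If $\mu\delta\leq1/2$ and $\varepsilon\eqdef8\tau\mu\delta\leq1$, then $\Vert B^k-W^k\Vert_\infty\leq\varepsilon$ for all $k\geq0$. In particular, $\Vert B^k\Vert_\infty\leq1+\varepsilon\leq2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pow}.
\end{proof}

The filter in \eqref{eq:rec} therefore has gain close to $1/(\mu\delta)$, while $\mu\bm{r}_i$ feeds the error back with gain $\mu(\delta-\nu)$. The product is below one, which leads to the following bound.

\begin{theorem}[\textbf{MSE convergence at every agent}]\label{thm:main}
Under Assumptions \ref{ass:fct} and \ref{ass:mod}, there are constants $\mu_0>0$ and $K$, depending only on $\nu,\delta,\beta_s,\tau$, such that for all $0<\mu\leq\mu_0$ and $i\geq0$ the iterates \eqref{eq:alg1}--\eqref{eq:alg3} satisfy:
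\begin{equation}\label{eq:main}
\nm{\we_i}\leq K\Big[\Big(1-\frac{\mu\nu}{2}\Big)^{i}\nm{\we_0}+\eta\Big],
\end{equation}
where:
\begin{equation}\label{eq:eta}
\eta\eqdef\sqrt{\mu}\,\sigma_s+\mu\xi+\sigma_g+\frac{\sigma_c}{\sqrt{\mu}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Only $\sigma_c$ is amplified as the step-size decreases. The two theorems of \cite{Rizk23} correspond to the cases $\sigma_c\leq3\sigma_g$ and $\sigma_c=0$.

\begin{corollary}[\textbf{MSE convergence under unstructured noise}]\label{cor:rand}
In the setting of Theorem \ref{thm:main}, the models converge exponentially fast to a neighbourhood of $w^o$, with:
\begin{equation}\label{eq:rand}
\limsup_{i\to\infty}\E\Vert\we_i\Vert^2\leq O(\mu)\sigma_s^2+O(\mu^2)+O(\mu^{-1})\sigma_g^2 .
\end{equation}
\end{corollary}
\begin{proof}
Square \eqref{eq:main}, and use \eqref{eq:sc} and $\E\Vert\we_i\Vert^2\leq P\nm{\we_i}^2$.
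\end{proof}

This is \cite[Theorem 1]{Rizk23}, with $O(\mu^2)$ in place of the bias term $O(\mu)$ stated there. When $\sigma_g=0$, the right-hand side of either bound tends to zero with $\mu$. The iterates cannot approach two different points, so the solution of \eqref{eq:opt} is the only model for which such a bound can hold.

\subsection{Graph-Homomorphic Noise}

The noise is graph-homomorphic \cite{Vlaski21,Rizk23} when it cancels in the update of the centroid $\w_{c,i}\eqdef\sum_pq_p\w_{p,i}$, that is, when:
\begin{equation}\label{eq:hom}
\Pi\bm{n}_i=0\quad\text{for all } i.
\end{equation}
In \cite{Rizk23}, this cancellation is obtained by requiring:
\begin{equation}\label{eq:step}
\sum_{p,m}q_p\,a_{j,mp}\,\bm{g}_{j,mp,i}=0,\qquad j=0,1,2,
\end{equation}
which says that $\Pi\bm{n}_{j,i}=0$. If $A_jq=q$ for each $j$, then $\Pi W_j=\Pi$, and \eqref{eq:step} implies \eqref{eq:hom}. This covers consensus, CTA and ATC with any primitive left-stochastic matrix, as well as all doubly stochastic triples. For other triples, \eqref{eq:n} shows that the weights in \eqref{eq:step} should be $A_0A_2q$, $A_2q$ and $q$ for $j=1$, $0$ and $2$, respectively. Section \ref{sec:ex} shows that the bound below can fail without this correction.

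\begin{corollary}[\textbf{MSE convergence of the network centroid}]\label{cor:hom}
In the setting of Theorem \ref{thm:main}, let the noise be graph-homomorphic. Then the centroid converges exponentially fast to a neighbourhood of $w^o$, with:
\begin{equation}\label{eq:cent}
\limsup_{i\to\infty}\E\Vert w^o-\w_{c,i}\Vert^2\leq O(\mu)\sigma_s^2+O(1)\sigma_g^2+O(\mu^2).
\end{equation}
For every $p$, the quantities $\E\Vert w^o-\w_{p,i}\Vert^2$ and $\E\Vert\w_{p,i}-\w_{c,i}\Vert^2$ are bounded in $i$ and obey the same asymptotic bound.
\end{corollary}
\begin{proof}
Set $\sigma_c=0$ in \eqref{eq:eta}, and use $\nm{\Pi\we_i}\leq\nm{\we_i}$ and $\nm{(I-\Pi)\we_i}\leq2\nm{\we_i}$.
\end{proof}

Bound \eqref{eq:cent} is \cite[Theorem 2]{Rizk23}. The disagreement bound for graph-homomorphic noise \cite[Lemma 1]{Rizk23}, which is an ingredient of the original proof, is here a consequence.

\subsection{Local Graph-Homomorphic Noise}

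The local construction of \cite{Rizk23} makes the noise cancel at every receiver, so that $\bm{n}_{j,i}=0$. The iterates then coincide with those of the algorithm without privacy noise. Theorem \ref{thm:main} applies with $\sigma_g=\sigma_c=0$ and gives a limiting MSE of $O(\mu)\sigma_s^2+O(\mu^2)$ at every agent.

\section{Analysis of an Example}\label{sec:ex}

Take two agents with exact gradients and scalar risks $J_1(w)=(w-1)^2/2$ and $J_2(w)=(w+1)^2/2$. Let:
\begin{equation}
W_0=W_1=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
W_2=\frac14\begin{bmatrix}3&1\\3&1\end{bmatrix}.
\end{equation}
Then $q=(1/2,1/2)^\tran$, $\pi=(3/4,1/4)^\tran$ and $w^o=1/2$. Let $\bm{g}_i$ be independent zero-mean Laplacian variables of variance $\sigma_g^2$. Set $\bm{g}_{0,m1,i}=\bm{g}_i$ and $\bm{g}_{0,m2,i}=-\bm{g}_i$ for $m=1,2$, and add no other noise. Condition \eqref{eq:step} holds, yet $\sigma_c=\sigma_g/2$. For $i\geq1$, both agents hold the model:
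\begin{equation}
\w_{c,i}=(1-\mu)\w_{c,i-1}+\tfrac12(\mu+\bm{g}_i).
\end{equation}
Hence, for $0<\mu<1$:
\begin{equation}
\E\,\w_{c,i}\to\frac12,\qquad
\E|w^o-\w_{c,i}|^2\to\frac{\sigma_c^2}{\mu(2-\mu)} .
\end{equation}
The order $\sigma_c^2/\mu$ given by Theorem \ref{thm:main} is therefore attained. The example also shows why \eqref{eq:opt} and \eqref{eq:hom} are the right readings of \cite{Rizk23} for general matrices. The iterates are not centred at $0$, which minimizes the unweighted average of the risks, and \eqref{eq:step} does not remove the factor $\mu^{-1}$.

\section{Conclusion}

Both MSE theorems of \cite{Rizk23} follow from the single recursion \eqref{eq:rec}. Its matrix is deterministic, so orthogonality in time and cancellation over the graph can both still be used after the recursion is unrolled. The topology enters the constants only through the sum \eqref{eq:tau}. We have not optimized these constants or the range of step-sizes; for symmetric weights, tight contraction factors are given in \cite{Larsson25}.

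\appendices

\section{Proof of Lemma \ref{lem:pow}}\label{app:pow}

The matrix $B-W=(\mu\delta/\alpha)(W-W_2W_1)$ has norm at most $4\mu\delta$. It maps $\one$ to zero, so $(B-W)\Pi=0$. Telescoping then gives:
\begin{equation}
B^k-W^k=\sum_{\ell=0}^{k-1}B^{k-1-\ell}(B-W)(W^\ell-\Pi).
\end{equation}
The claim is trivial for $k=0$. If it holds for all exponents below $k$, every power of $B$ on the right has norm at most $2$. The sum then has norm at most $2\cdot4\mu\delta\cdot\tau=\varepsilon$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\mu\leq1$ satisfy the conditions of Lemma \ref{lem:pow}. Write $e_i\eqdef\nm{\we_i}$ and $c\eqdef\max\{2\delta,6,\beta_s\}$.

We first bound the inputs. By Assumption \ref{ass:fct}, the map $h_p(w)\eqdef\nabla J_p(w)-\delta w$ has a Jacobian of norm at most $\delta-\nu$, and is thus $(\delta-\nu)$-Lipschitz. From \eqref{eq:phi} we have $\nm{\widetilde{\bm{\phi}}_{i-1}}\leq e_{i-1}+\sigma_g$ and:
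\begin{equation}
\bm{r}_i=W_2\big(\col{h_p(\bm{\phi}_{p,i-1})-h_p(w^o)}+\delta\bm{n}_{1,i}\big).
\end{equation}
Also $\nm{b}\leq\delta\xi$, since $\nabla J_p(w_p^o)=0$. With \eqref{eq:tri} and \eqref{eq:s}, these facts give:
\begin{align}
\nm{\bm{r}_i}&\leq(\delta-\nu)(e_{i-1}+\sigma_g)+\delta\sigma_g\notag\\
&\leq(\delta-\nu)e_{i-1}+c\eta,\label{eq:br}\\
\nm{\bm{z}_i}&\leq\mu\delta\xi+6\sigma_g\leq c\eta,\label{eq:bz}\\
\nm{\bm{v}_i}&\leq\mu\beta_s(e_{i-1}+\sigma_g)+\mu\sigma_s+\sigma_c\notag\\
&\leq\mu\beta_se_{i-1}+c\sqrt{\mu}\,\eta.\label{eq:bv}
\end{align}

Next, let $\gamma\eqdef1-\mu\nu/2$ and $\lambda_k\eqdef\alpha^k/\gamma^{k+1}$. Since $\gamma-\alpha=\mu(\delta-\nu/2)\geq\mu\delta/2$ and $\gamma+\alpha\geq1$:
\begin{equation}\label{eq:geo}
\sum_{k\geq0}\lambda_k=\frac{1}{\mu(\delta-\nu/2)},\quad
\sum_{k\geq0}\lambda_k^2=\frac{1}{\gamma^2-\alpha^2}\leq\frac{2}{\mu\delta}.
\end{equation}

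We show by induction that $e_i\leq Ku_i$, where $u_i\eqdef\gamma^ie_0+\eta$ and $K\geq1$ is chosen below. The case $i=0$ is clear. Assume the claim at all times before $i$. For $0\leq k<i$ we have $\eta\leq u_{i-k-1}\leq u_i/\gamma^{k+1}$, so \eqref{eq:br} and \eqref{eq:bv} yield:
\begin{align}
\alpha^k\nm{\bm{r}_{i-k}}&\leq\big((\delta-\nu)K+c\big)\lambda_ku_i,\label{eq:ir}\\
\alpha^k\nm{\bm{v}_{i-k}}&\leq\sqrt{\mu}\,\big(\sqrt{\mu}\,\beta_sK+c\big)\lambda_ku_i.\label{eq:iv}
\end{align}
Unrolling \eqref{eq:rec} gives:
\begin{equation}
\we_i=\alpha^iB^i\we_0+\sum_{k=0}^{i-1}\alpha^kB^k\big(\mu\bm{r}_{i-k}+\bm{z}_{i-k}+\bm{v}_{i-k}\big).
\end{equation}
We bound each part using Lemma \ref{lem:pow}. The initial term has norm at most $2u_i$. For the remainders, \eqref{eq:ir} and \eqref{eq:geo} give:
\begin{equation}
\Big\Vert\mu\sum_k\alpha^kB^k\bm{r}_{i-k}\Big\Vert_\star\leq(1+\varepsilon)\frac{(\delta-\nu)K+c}{\delta-\nu/2}\,u_i .
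\end{equation}
Since $\Pi\bm{z}_{i-k}=0$, we may replace $B^k$ by $B^k-\Pi$ in the second sum, and \eqref{eq:bz} gives:
\begin{align}
\Big\Vert\sum_k\alpha^kB^k\bm{z}_{i-k}\Big\Vert_\star
&\leq c\eta\sum_k\alpha^k\big(\Vert W^k-\Pi\Vert_\infty+\varepsilon\big)\notag\\
&\leq c\eta\Big(\tau+\frac{\varepsilon}{\mu\delta}\Big)\leq9\tau c\,u_i .
\end{align}
Since $B$ is deterministic, the terms of the third sum, read in order of time, are martingale differences. Thus \eqref{eq:pyth}, \eqref{eq:iv} and \eqref{eq:geo} give:
\begin{equation}
\Big\Vert\sum_k\alpha^kB^k\bm{v}_{i-k}\Big\Vert_\star\leq\sqrt{8/\delta}\,\big(\sqrt{\mu}\,\beta_sK+c\big)u_i .
\end{equation}
Adding the four bounds, we get $e_i\leq(\theta(\mu)K+C)u_i$, where:
\begin{align}
\theta(\mu)&\eqdef(1+8\tau\mu\delta)\frac{\delta-\nu}{\delta-\nu/2}+\beta_s\sqrt{8\mu/\delta},\\
C&\eqdef2+c\big(4/\delta+9\tau+\sqrt{8/\delta}\big).
\end{align}
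The function $\theta$ is continuous, and $\theta(0)=1-\nu/(2\delta-\nu)<1-\nu/(2\delta)$. We can therefore choose $\mu_0\in(0,1]$, within the conditions of Lemma \ref{lem:pow}, so that $\theta(\mu)\leq1-\nu/(2\delta)$ for all $\mu\leq\mu_0$. With $K\eqdef2\delta C/\nu$ we then have $\theta(\mu)K+C\leq K$, which completes the induction. Both $\mu_0$ and $K$ depend only on $\nu,\delta,\beta_s,\tau$. \hfill$\square$

\end{document}
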